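# A randomised inference algorithm for tree automata with sublinearly many states

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomised algorithm that infers a nondeterministic finite tree automaton from positive and negative examples of total size $n$. The output is always consistent with the examples and has at most $n^{2/3+o(1)}$ states, and the expected running time is $O(n\log^4 n)$. If the examples have height at most $n^{1/4}$, then the number of states is at most $n^{1/2+o(1)}$, and this exponent is optimal. By comparison, the cubic-time algorithm of Högberg (2011) needs $\Omega(n/\log^2 n)$ states on some inputs of logarithmic height, whatever choices it makes. For strings of logarithmic length, our bound matches the known $n^{1/2-\epsilon}$ hardness of approximating the minimum consistent nondeterministic automaton.

## 1 Introduction

We study the consistency problem for regular tree languages. An instance is a *sample*, that is, a pair of disjoint finite nonempty sets of trees $\mathscr P$ and $\mathscr N$, with $n_{\mathscr P}$ and $n_{\mathscr N}$ nodes in total. A solution is a finite tree automaton (FTA) whose language includes $\mathscr P$ and avoids $\mathscr N$. Högberg (2011, Theorems 3.11 and 3.12) finds such a *consistent* automaton in time $O(n_{\mathscr P}^2 n_{\mathscr N})$ by partition refinement. That algorithm aims at compact output, but it guarantees no fewer states than the prefix-tree acceptor, which has one state for each subtree of a positive example.

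The algorithm in Section 3 comes with a sublinear guarantee. Let $n=n_{\mathscr P}+n_{\mathscr N}$, let $h$ be the greatest height of a tree in the sample, and let $m=\max\{n_{\mathscr N},h\}\le n$. In expected time $O(n\log^4 n)$, the algorithm returns a consistent FTA with

$$\tilde O\Big(\tau(h)\cdot\min\big\{\,m^{1/2}+h^2,\ \ m^{1/2}h^{1/4},\ \ m^{2/3}\,\big\}\Big) \tag{1}$$

states (Theorem 3.13). Here $\tilde O$ hides a fixed power of $\log n$, and $\tau(h)=h^{o(1)}$ is the greatest number of divisors of a positive integer up to $h$. The bound depends neither on the size of the alphabet nor on the ranks of its symbols.

Section 4 shows that some samples of logarithmic height require $\Omega(\sqrt{n/\log n})$ states. The worst-case exponent is therefore exactly $1/2$ for samples of height at most $n^{1/4}$. For unrestricted height we only locate it between $1/2$ and $2/3$.

### 1.1 The consistency problem

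Gold (1978) proved that finding a smallest consistent deterministic finite automaton (DFA) is NP-hard. Pitt and Warmuth (1993) showed that the problem is also hard to approximate, even if a nondeterministic automaton (NFA) may be returned. Practical algorithms therefore search among the quotients of the prefix-tree acceptor, by merging states (Oncina and García 1992) or by splitting them (Högberg 2011). Theorem 4.2 shows that no such method can save more than a polylogarithmic factor in the worst case.

Chalermsook, Laekhanukit and Nanongkai (2014) proved hardness of approximation within $n^{1-\epsilon}$ for DFA and within $n^{1/2-\epsilon}$ for NFA, and described the latter result as not yet tight. Corollary 4.3 shows that it is tight on their class of instances, and that the DFA bound does not carry over to NFA. A linear upper bound on the number of states is folklore (see Bordais and Neider 2025). We know of no earlier bound $O(n^{1-\epsilon})$ for arbitrary samples, even for strings.

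### 1.2 Small automata and fingerprints

Better bounds are known in special cases. Every set of binary strings of length $k$ is recognised by an NFA with $O(2^{k/2})$ states (see Gruber and Holzer 2007), since a table can join an automaton for prefixes to one for suffixes. We also join two halves by a table, but we hash the halves and let the joint depend on the example. The random covering step is in the spirit of Alon's (1986) covering of complements of bounded-degree graphs.

A sample of just two strings is an instance of the separating words problem. For that case, Robson (1989), Chase (2021) and Bathie (2026) give deterministic automata with exponents $2/5$, $1/3$ and $1/4$. These results do not extend directly to large samples, because intersecting automata multiplies their sizes.

Our first hash function combines a polynomial fingerprint (Karp and Rabin 1987) with Robson's (1989) device of counting positions modulo a prime. The second uses random permutations and is analysed by the edge-exposure method of Broder and Shamir (1987). The role of the divisor function in that setting was found by Nica (1994), and Bellare, Pietrzak and Rogaway (2005) prove a similar collision bound for CBC authentication codes. We pass from strings to trees through Strahler numbers (see Esparza, Luttenberger and Schlund 2014). All collision bounds that we need are proved below.

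## 2 Preliminaries

Throughout, the sample is fixed and $n$, $h$ and $m$ are as in Section 1.

### 2.1 Sets and numbers

We write $[k]=\{1,\dots,k\}$, take logarithms to base 2, and put $J=\lfloor\log n\rfloor+1$. The field with $K$ elements is $\mathbb F_K$. We use two classical facts (Hardy and Wright 1979): the $k$th prime is $O(k\log 2k)$, and $\tau(h)=h^{o(1)}$. Running times refer to a random-access machine with words of $O(\log n)$ bits that can draw uniform random integers.

### 2.2 Trees and contexts

A tree over a ranked alphabet $\Sigma$ has the form $t=f[t_1,\dots,t_k]$, where $f\in\Sigma$ has rank $k\ge0$ and the $t_i$ are trees. Its size $|t|$ is its number of nodes. Its height is the number of nodes on a longest path from the root to a leaf.

A *context* $c$ is a tree with exactly one occurrence of an extra leaf symbol $\square$, and $c[s]$ is the result of substituting $s$ for $\square$. The *depth* of $c$ is the number of proper ancestors of $\square$. A *cut* of $t$ is a pair $(c,s)$ with $t=c[s]$, so $t$ has one cut for each node. The cuts of trees in $\mathscr N$ are called *negative*. There are $n_{\mathscr N}\le m$ of them.

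The *order* (or Strahler number) and the *trunk length* of $t=f[t_1,\dots,t_k]$ are defined inductively. If $k=0$, then $ord(t)=len(t)=1$. Otherwise, let $j=\max_i ord(t_i)$.

- If exactly one index $i$ has $ord(t_i)=j$, then $t_i$ is the *main subtree* of $t$, and we put $ord(t)=j$ and $len(t)=len(t_i)+1$.
- If several indices do, then $t$ has no main subtree, and we put $ord(t)=j+1$ and $len(t)=1$.

The *trunk* of $t$ is the path of $len(t)$ nodes that starts at the root and follows main subtrees. It consists of all nodes whose subtrees have order $ord(t)$. We let $\ell(t)$ be the greatest trunk length of a subtree of $t$.

Since $|t|\ge2^{ord(t)-1}$, every tree $t$ in the sample has order at most $J$. Orders do not increase along a downward path, so the height of $t$ lies between $\ell(t)$ and $J\ell(t)$.

**Lemma 2.1** *Let $a\ge1$. Among the negative cuts $(c,s)$ with $|s|\ge a$, at most $m/a$ have a prescribed depth of $c$, and at most $m/a$ have prescribed values of $ord(s)$ and $len(s)$.*

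*Proof.* A proper descendant of a node has greater depth, and its subtree has smaller order or smaller trunk length. In both cases, the cuts in question therefore determine disjoint occurrences of subtrees, each with at least $a$ nodes. □

### 2.3 Finite automata

An FTA has a finite set of states, some of which are final, and a set of rules $f[q_1,\dots,q_k]\to q$. A *run* labels the nodes of a tree with states in accordance with the rules. It is *accepting* if the root receives a final state. The *size* of an FTA is its number of states plus the total length of its rules.

A *machine* $W$ is a complete deterministic string automaton without final states. We write $W(u)$ for the state that it reaches on the string $u$ from its initial state.

## 3 The inference algorithm

The automaton that we construct guesses a cut $(c,s)$ of its input and computes fingerprints of $c$ and $s$. It accepts if no negative cut has the same two fingerprints. A negative cut that differs from $(c,s)$ on both sides must collide twice to cause a rejection, so ideal fingerprints with about $\sqrt m$ values would suffice against such cuts.

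Negative cuts that share a side with $(c,s)$ need to collide only once. However, few trees and contexts can be shared by many negative cuts, and these can be given states of their own.

**Definition 3.1 (Exact automaton)** *Fix a threshold $D\ge1$. A tree or context is* frequent *if it is a component of more than $D$ negative cuts. The context $\square$ is always counted as frequent. A cut is* rare *if neither component is frequent.*

*The states of the FTA $E_D$ are the frequent trees and contexts, and $\square$ is the only final state. The rules are all those of the following forms that can be written with these states:*

- (R1) $f[s_1,\dots,s_k]\to s$, *where $s$ is the tree* $f[s_1,\dots,s_k]$;
- (R2) $f[s_1,\dots,c',\dots,s_k]\to c$, *where* $c'=c[f[s_1,\dots,\square,\dots,s_k]]$;
- (R3) $f[s_1,\dots,s_k]\to c$, *where* $c[f[s_1,\dots,s_k]]\in\mathscr P$.

The fingerprints are built from one of two kinds of random machine, over an arbitrary finite alphabet. The first kind is used for short strings and the second for long ones.

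**Definition 3.2 (Random machines)** *Let $R$ be a positive integer. A* permutation machine *has the states $[R]$ and a fixed initial state. Its letters act as independent uniformly random permutations.*

*A* counter machine *with parameter $a\in[R]$ is drawn as follows. Let $b=\lceil R/a\rceil$.*

1. *Choose $K$ uniformly among the $b$ smallest primes that exceed $b$.*
2. *Choose $p$ uniformly among the $a$ smallest primes that exceed $a$ and do not divide $K(K-1)$.*
3. *Choose, uniformly and independently, $x\in\mathbb F_K\setminus\{0\}$, $y_0\in\mathbb F_K$, and $r_{\sigma,j}\in\mathbb F_K$ for each letter $\sigma$ and each $j\in\mathbb Z_p$.*

*The states are $\mathbb Z_p\times\mathbb F_K$, the initial state is $(0,y_0)$, and $\sigma$ takes $(j,y)$ to $(j+1,\,xy+r_{\sigma,j})$. The states with $j=a$ are* marked. *A permutation machine has no marked states.*

The prime $K$ is among the first $2b$ primes, and $p$ is among the first $2a+2\log K$. Hence $K=O(b\log2R)$, and a counter machine has $O(R\log^32R)$ states.

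To fingerprint a tree, we run a machine up its trunk and use the fingerprints of the side subtrees as letters. Each order has its own machine.

**Definition 3.3 (Fingerprints)** *A* tree fingerprint *$H$ is given by machines $W_1,\dots,W_J$ of the same kind and parameters, drawn in turn with fresh randomness. Its* values of order $j$ *are the triples $(j,z,\beta)$, where $z$ is a state of $W_j$ and $\beta\in\{0,1\}$. The letters of $W_j$ are the expressions $f[q_1,\dots,q_k]$ in which at most one argument is $\square$ and the others are values of order below $j$.*

*For $t=f[t_1,\dots,t_k]$ of order $j\le J$, the value $H(t)=(j,z,\beta)$ is defined as follows.*

- *If $t_i$ is the main subtree, then $W_j$ reaches $z$ from the second component of $H(t_i)$ on the letter $f[H(t_1),\dots,\square,\dots,H(t_k)]$, with $\square$ in position $i$.*
- *If there is no main subtree, then $W_j$ reaches $z$ from its initial state on the letter $f[H(t_1),\dots,H(t_k)]$.*
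- *The bit $\beta$ is 1 if and only if $z$ is marked or one of $H(t_1),\dots,H(t_k)$ has bit 1.*

*A* context fingerprint *$G$ is given by a tree fingerprint $H'$ and one further, freshly drawn machine $W$ of the same kind and parameters. Here $G(\square)$ is the initial state of $W$, and $G(c[f[s_1,\dots,\square,\dots,s_k]])$ is the state that $W$ reaches from $G(c)$ on the letter $f[H'(s_1),\dots,\square,\dots,H'(s_k)]$.*

The value $H(f[t_1,\dots,t_k])$ depends only on $f$ and $H(t_1),\dots,H(t_k)$. Thus $H$ is computed by deterministic FTA rules whose states are its values. With counter machines, the counter in $H(t)$ equals $len(t)\bmod p$. Since $a<p$,

$$\text{the bit of }H(t)\text{ is }1\iff \ell(t)\ge a. \tag{2}$$

**Definition 3.4 (Fingerprint automaton)** *Let $G$ be a context fingerprint given by $H'$ and $W$, and let $H$ be a tree fingerprint. The* signature *of a cut $(c,s)$ is $(G(c),H(s))$. A pair is* free *if it is not the signature of a negative cut.*

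*The state set of the FTA $B_{G,H}$ is the disjoint union of the values of $H$, the values of $H'$ and the states of $W$. The only final state is $G(\square)$. The rules are those that compute $H$ and $H'$, together with:*

- (R4) $f[q_1,\dots,z',\dots,q_k]\to z$, *where $W$ moves from $z$ to $z'$ on* $f[q_1,\dots,\square,\dots,q_k]$;
- (R5) $f[q_1,\dots,q_k]\to z$, *where $H$ has a rule $f[q_1,\dots,q_k]\to q$ and $(z,q)$ is free.*

To state the algorithm, we put

$$\eta(R)=\frac{\kappa\,\tau(h)\log(2h)\log(2R)}{R},\qquad \delta(R)=(J+1)\,\eta(R),$$

where $\kappa\ge2$ is an absolute constant fixed in Lemma 3.10. For a tree $s$, let $\alpha(s)$ be the least power of two whose square is at least $\ell(s)$. Then

$$\sqrt{\ell(s)}\le\alpha(s)<2\sqrt{\ell(s)}\qquad\text{and}\qquad\alpha(s)\le\ell(s). \tag{3}$$

---

**Algorithm 1** Infer an FTA with few states

**Require:** a sample $(\mathscr P,\mathscr N)$.
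**Ensure:** a consistent FTA that obeys the bound (1).

1. Put $\lambda=\min\{h,m^{2/3}\}$. Call the sample *shallow* if $h^2\le m^{1/2}\lambda^{1/4}$.
2. If the sample is shallow, put $\mu=m^{1/2}$ and use permutation machines. Otherwise, put $\mu=m^{1/2}\lambda^{1/4}$ and use counter machines.
3. Put $D=m/\mu$. Let $R$ be the least power of two such that $\delta(R)\le1/(16J\mu)$ and, if the sample is shallow, $R\ge10h^2$.
4. For each $t\in\mathscr P$ with $\ell(t)>\lambda$, select a cut $(c,s)$ with $len(s)=\ell(t)$. For each other $t\in\mathscr P$, select a rare cut $(c,s)$ if there is one. The *type* of the selected cut is $(\alpha(s),J\alpha(t))$.
5. For each type $(a_1,a_2)$ that occurs, draw $J+1$ pairs $(G,H)$, all fingerprints being independent. If counter machines are used, $H$ has parameter $a_1$ and $G$ has parameter $a_2$.
6. If some selected cut has a free signature under none of the pairs drawn for its type, discard all pairs and return to line 5.
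7. In the disjoint union of $E_D$ and the automata $B_{G,H}$, fix one accepting run for each tree in $\mathscr P$. Return the automaton formed by the states and rules used in these runs.

---

The parameters at line 5 are admissible, since $a_1\le a_2<2J\sqrt h\le2J\mu\le R$.

**Example 3.5** *Let $\mathscr N=\{f[\mathtt a,\mathtt a],f[\mathtt a,\mathtt b],f[\mathtt b,\mathtt a]\}$ and $\mathscr P=\{f[\mathtt b,\mathtt b],f[g[\mathtt a],\mathtt b]\}$, and take $D=1$ for illustration. The frequent trees are $\mathtt a$ and $\mathtt b$. The frequent contexts are $\square$, $f[\square,\mathtt a]$ and $f[\mathtt a,\square]$.*

*The first positive tree has no rare cut, and $E_D$ accepts it through the rule $f[\mathtt b,\mathtt b]\to\square$. The second has the rare cut $(f[\square,\mathtt b],g[\mathtt a])$. Of the nine negative cuts, only $(f[\square,\mathtt b],\mathtt a)$ shares a component with it. Each of the other eight has the same signature only if both fingerprints collide.*

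### 3.1 Correctness

We first verify that the output is consistent, whatever the random choices.

**Lemma 3.6** *The FTA $E_D$ has at most $2m/D+1$ states and accepts only trees in $\mathscr P$. It accepts every tree in $\mathscr P$ that has no rare cut.*

*Proof.* The bound holds because there are at most $m$ negative cuts. By induction on runs, the only tree that reaches a tree state $s$ is $s$ itself, and every tree $t$ that reaches a context state $c$ satisfies $c[t]\in\mathscr P$. Taking $c=\square$ shows that all accepted trees are positive.

Next, every subtree of a frequent tree is frequent, since it occurs at least as often in $\mathscr N$. If $c'=c[f[s_1,\dots,\square,\dots,s_k]]$ is frequent, then more than $D$ distinct negative trees have the form $c'[s]$. Each of them has a cut with component $c$, and one with component $s_i$ for each side subtree $s_i$. Hence $c$ and these $s_i$ are frequent too.

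Let $t\in\mathscr P$ have no rare cut. Among its cuts with a frequent context, choose one of greatest depth, say $(c,f[s_1,\dots,s_k])$. The cuts at the children of this node have contexts that are not frequent, so $s_1,\dots,s_k$ are frequent. The rules (R1) evaluate them, a rule (R3) yields $c$, and the rules (R1) and (R2) continue the run to $\square$ at the root. By the previous paragraph, all the required states exist. □

**Lemma 3.7** *A tree in the sample is accepted by $B_{G,H}$ if and only if one of its cuts has a free signature.*

*Proof.* In an accepting run, the nodes labelled with states of $W$ form a path from the root. A rule (R5) is used at its last node, and rules (R4) are used at the others. Let $(c,s)$ be the cut at the last node.

The side subtrees above this node carry their values under $H'$. By induction from the root, every node on the path carries the value of its context under $G$. The direct subtrees of $s$ carry their values under $H$. The use of (R5) therefore means that $(G(c),H(s))$ is free.

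Conversely, a cut with a free signature gives an accepting run by the same labelling. □

**Theorem 3.8** *Line 7 of Algorithm 1 is feasible whenever it is reached, and it returns a consistent FTA of size $O(n_{\mathscr P})$.*

*Proof.* A positive tree without a selected cut is accepted by $E_D$. A positive tree with a selected cut is accepted by some $B_{G,H}$, by line 6. No cut of a negative tree has a free signature, so no component accepts a negative tree. Deleting unused states and rules preserves consistency, and leaves at most one state and one rule for each node in $\mathscr P$. □

### 3.2 Collision probabilities

We now bound the probability that a signature fails to be free, beginning with strings. From here on, $\eta=\eta(R)$ and $\delta=\delta(R)$.

**Lemma 3.9** *Let $W$ be a permutation machine with $R\ge10h^2$. For distinct strings $u,v$ of length at most $h$, we have $\Pr[W(u)=W(v)]\le2\tau(h)/R\le\eta$.*

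*Proof.* Let $o$ be the initial state and put $R'=R-2h$, so that $R'\ge4R/5\ge8h^2$. Let $\gamma$ be the maximum of $1/R'$ and the collision probabilities of all pairs of distinct strings of length at most $h$.

We view $W$ as a labelled graph and reveal its edges as they are needed. No argument below reveals more than $2h$ edges. An unrevealed edge, followed forwards or backwards, therefore leads to a prescribed state with conditional probability at most $1/R'$.

Say that a string *returns* if its walk from $o$ re-enters $o$. Call it a *loop* if this happens for the first time at its last letter. Until a return occurs, no revealed edge enters $o$. Hence a fixed string of length at most $h$ is a loop with probability at most $1/R'$. We also claim that

$$\Pr[w\sigma\text{ and }w'\sigma'\text{ are both loops}]\le\gamma/R' \tag{4}$$

for distinct strings $w\sigma$ and $w'\sigma'$ of length at most $h$, where $\sigma,\sigma'$ are letters. To see this, reveal the walks of $w$ and $w'$, neither of which may return. If $\sigma\ne\sigma'$, two different unrevealed edges must enter $o$, which has probability at most $1/R'^2$. If $\sigma=\sigma'$, then the distinct strings $w,w'$ must collide, and then one unrevealed edge must enter $o$. This proves (4).

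By symmetry, $\Pr[W(u)=W(v)]$ is the expected fraction of states on which the permutations of $u$ and $v$ agree. This fraction does not change when a common first or last letter is deleted. Two cases remain.

*Case 1: one string, say $v$, is empty.* A collision means that $u$ factors into loops. If all factors are equal, their length divides $|u|$, and this has probability at most $\tau(h)/R'$.

Otherwise, let $w$ be the first factor and $w'$ the first factor different from $w$. As long as the unread part of $u$ starts with $w$, the next factor is $w$. So $w'$ starts directly after the longest prefix of $u$ that is a power of $w$. The pair $(w,w')$ is thus determined by the two lengths, and (4) gives probability at most $h^2\gamma/R'$.

*Case 2: both strings are nonempty, with different first letters and different last letters.* We divide the collision event into three parts.

- *Neither string returns.* Reveal the walk of $u$, and follow $v$ backwards from $W(u)$. The first $|v|-1$ backward steps must avoid $o$. The only revealed edge out of $o$ then carries the first letter of $u$. The last backward step must therefore reach $o$ along an unrevealed edge. The probability is at most $1/R'$.
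- *Both strings return.* A prefix of $u$ and a prefix of $v$ are distinct loops. By (4), the probability is at most $h^2\gamma/R'$.
- *Exactly one string returns, say $u$.* Split $u=u'u''$ at its last visit to $o$. Then $u''$ and $v$ collide without returning, and $u''\ne v$ by the assumption on last letters. For a fixed split, reveal the walks of $u''$ and $v$ first. They behave as required with probability at most $\gamma$, and in that event no revealed edge enters $o$. The string $u'$ then returns with probability at most $h/R'$. Summing over the splits and the two strings gives at most $2h^2\gamma/R'$.

Altogether, $\gamma\le\tau(h)/R'+3h^2\gamma/R'\le\tau(h)/R'+3\gamma/8$. Hence $\gamma\le8\tau(h)/(5R')\le2\tau(h)/R$. □

A counter machine handles longer strings, at the cost of a factor $a$ when the lengths agree.

**Lemma 3.10** *For a suitable absolute constant $\kappa$, the following holds. Let $W$ be a counter machine with parameter $a$, and let $u,v$ be distinct strings of length at most $h$.*

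1. *If $|u|=|v|\le a^2$, then $\Pr[W(u)=W(v)]\le2a/R\le a\eta$.*
2. *If $|u|\ne|v|$, then $\Pr[W(u)=W(v)]\le\eta$.*

*Proof.* After $u=u_0\cdots u_{k-1}$ has been read, the second component of the state is

$$x^ky_0+\sum_{i<k}r_{u_i,\,i\bmod p}\;x^{k-1-i}.$$

*Part 1.* Fix $K$, and choose a letter $\sigma$ that does not occupy the same positions in $u$ and $v$. The polynomial

$$\Phi(X)=\sum_{i:\,u_i=\sigma}X^{k-1-i}-\sum_{i:\,v_i=\sigma}X^{k-1-i}\ \in\mathbb F_K[X]$$

is nonzero and has degree below $a^2$. Let $\Phi_j$ collect the terms with $i\equiv j\pmod p$. The coefficient of $r_{\sigma,j}$ in the difference of the two second components is $\Phi_j(x)$. Call $(p,x)$ *bad* if $\Phi_j(x)=0$ for all $j$. If $(p,x)$ is not bad, a collision has conditional probability $1/K$.

Suppose that $(p,x)$ is bad. As $p\ne K$, the algebraic closure of $\mathbb F_K$ has $p-1\ge a$ elements $\zeta$ of multiplicative order $p$. Each satisfies

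$$\Phi(x\zeta)=\sum_j\zeta^{k-1-j}\,\Phi_j(x)=0.$$

Different triples $(p,x,\zeta)$ give different roots. Indeed, $x\zeta=x'\zeta'$ implies $\zeta^{K-1}=\zeta'^{K-1}$. Since neither $p$ nor $p'$ divides $K-1$, the two sides have orders $p$ and $p'$. It follows that $p=p'$, then that $\zeta=\zeta'$, and then that $x=x'$.

Consequently, at most $a^2/a=a$ of the $a(K-1)$ pairs $(p,x)$ are bad. The collision probability is at most $1/(K-1)+1/K\le2/b\le2a/R$.

*Part 2.* Let $d\in[h]$ be the difference of the lengths. The counters agree only if $p$ divides $d$. Given $K$, this has probability at most $(\log h)/a$.

The coefficient of $y_0$ in the difference of the second components vanishes only if $x^d=1$. Given $K$ and $p$, these components therefore agree with probability at most

$$\frac{\gcd(d,K-1)}{K-1}+\frac1K\le\frac{2\gcd(d,K-1)}{b}.$$

Let $K^*=O(b\log2R)$ be the largest possible value of $K$. For every $e$, at most $K^*/e$ of the $b$ possible values satisfy $e\mid K-1$. Hence

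$$\mathbb E[\gcd(d,K-1)]\le\sum_{e\mid d}e\cdot\frac{K^*}{eb}=O(\tau(h)\log2R).$$

Since $ab\ge R$, the claim follows for large enough $\kappa$. □

These bounds carry over to trees and contexts with a logarithmic loss.

**Lemma 3.11** *Let $(c,s)$ and $(c',s')$ be cuts of trees in the sample. For permutation machines, assume $R\ge10h^2$.*

1. *Let $s\ne s'$. Then $\Pr[H(s)=H(s')]\le\delta$ if permutation machines are used or $len(s)\ne len(s')$. For counter machines with parameter $a$ and $\ell(s)\le a^2$, the probability is at most $a\delta$.*
2. *Let $c\ne c'$. Then $\Pr[G(c)=G(c')]\le\delta$ if permutation machines are used or the depths differ. For counter machines with parameter $a$ and $c[s]$ of height at most $a^2$, the probability is at most $a\delta$.*

*Proof.* Trees of different orders never collide. If $s$ and $s'$ both have order $j$, their fingerprints contain $W_j(w)$ and $W_j(w')$, where $w,w'$ are the strings read along the trunks. These have lengths $len(s)$ and $len(s')$, and are determined before $W_j$ is drawn. If the lengths differ, Lemmas 3.9 and 3.10 give the bound $\eta\le\delta$.

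For the other claims, put $\eta'=\eta$ for permutation machines and $\eta'=a\eta$ for counter machines. We prove the bound $j\eta'$ by induction on $j=ord(s)$, and may assume that the orders and trunk lengths agree.

If the trunks differ in a symbol or in the position of a main subtree, then $w\ne w'$ with certainty. Otherwise, fix two distinct side subtrees in corresponding positions. They have order below $j$, and $w=w'$ forces them to collide. Thus $\Pr[w=w']\le(j-1)\eta'$. Conditioned on any choice of $W_1,\dots,W_{j-1}$ with $w\ne w'$, a collision in $W_j$ has probability at most $\eta'$. This completes the induction.

For contexts, apply the same step to the strings that $W$ reads from the root towards $\square$. Their lengths are the depths, so different depths give the bound $\eta$. For equal depths, the strings coincide with probability at most $J\eta'$, by the bound just proved applied to $H'$. The total is at most $(J+1)\eta'$. □

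**Lemma 3.12** *For a selected cut and a pair $(G,H)$ drawn for its type, the signature of the cut is free with probability at least $1/2$.*

*Proof.* Let $(c,s)$ be the selected cut of $t\in\mathscr P$. It is not negative, because $t\notin\mathscr N$. We show that the expected number of negative cuts $(c',s')$ with the same signature is below $1/2$. Recall that $J\mu\delta\le1/16$, that $m\le\mu^2$, and that $G$ and $H$ are independent.

Suppose first that the sample is shallow. Then $h^2\le m^{2/3}$, so $\lambda=h$ and the cut is rare. At most $2D=2\mu$ negative cuts share a component with it. By Lemma 3.11, the expectation is at most $2\mu\delta+m\delta^2\le1/8+1/256$.

Now suppose that counter machines are used, and let $(a_1,a_2)$ be the type. We have $\ell(s)\le a_1^2$, and the height of $t$ is at most $J\ell(t)\le a_2^2$, so Lemma 3.11 applies. By (2) and (3), the bit of $H(s)$ is 1. A collision therefore requires $ord(s')=ord(s)$ and $|s'|\ge\ell(s')\ge a_1$. We consider only negative cuts with these two properties.

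*Case 1: $\ell(t)\le\lambda$.* The cut is rare, and $a_1\le a_2\le2J\sqrt\lambda$. Also, $D\sqrt\lambda=\mu$ and $m\sqrt\lambda=\mu^2$. The cuts that share a component with $(c,s)$ contribute at most

$$2Da_2\delta\le4J\mu\delta\le1/4.$$

Every other cut collides under $G$ with probability at most $a_2\delta$. By Lemma 2.1, at most $m/a_1$ of them have $len(s')=len(s)$, and each of these collides under $H$ with probability at most $a_1\delta$. The rest collide under $H$ with probability at most $\delta$. Together they contribute at most

$$a_2\delta\Big(\frac m{a_1}\,a_1\delta+m\delta\Big)\le4J\mu^2\delta^2\le1/64.$$

*Case 2: $\ell(t)>\lambda$.* Write $\ell=\ell(t)=len(s)$. As $\ell\le h$, we have $\lambda=\mu=m^{2/3}$. Moreover, $m^{1/3}<\sqrt\ell\le a_1\le a_2\le2J\sqrt\ell$. We divide the cuts into three classes and count the first two by Lemma 2.1.

- At most $m/\ell$ cuts have $len(s')=\ell$. Each differs from $(c,s)$ in some component, so it collides with probability at most $a_2\delta$. The contribution is at most $2Jm\delta/\sqrt\ell\le2J\mu\delta\le1/8$.
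- At most $m/a_1\le\mu$ cuts have $len(s')\ne\ell$ and a context of the same depth as $c$. They contribute at most $\mu\delta\le1/16$.
- The remaining cuts differ in both trunk length and depth. They contribute at most $m\delta^2\le1/256$.

In each case the sum is below $1/2$. □

### 3.3 Complexity

We can now prove the main result. The bound on the number of states holds for every output. Only the running time is taken in expectation.

**Theorem 3.13** *On every sample, Algorithm 1 terminates in expected time $O(n\log^4n)$. It returns a consistent FTA of size $O(n_{\mathscr P})$ with*

$$\tilde O\Big(\tau(h)\cdot\min\big\{\,m^{1/2}+h^2,\ \ m^{1/2}h^{1/4},\ \ m^{2/3}\,\big\}\Big)$$

*states. In particular, the number of states is at most $n^{2/3+o(1)}$. It is at most $n^{1/2+o(1)}$ if $h=O(n^{1/4})$, and it is $\tilde O(\sqrt n)$ if $h=O(\log n)$.*

*Proof.* Consistency and size are given by Theorem 3.8.

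*States.* The automaton $E_D$ has at most $2\mu+1$ states. There are at most $J^2$ types, and hence $O(J^3)$ automata $B_{G,H}$, each with $O(JR\log^32R)$ states. The total is $\tilde O(R)$.

Note that $m^{1/2}\lambda^{1/4}=\min\{m^{1/2}h^{1/4},m^{2/3}\}$. If the sample is shallow, then $R=\tilde O(\tau(h)m^{1/2}+h^2)$ and $m^{1/2}+h^2\le2m^{1/2}\lambda^{1/4}$. Otherwise, $R=\tilde O(\tau(h)m^{1/2}\lambda^{1/4})$ and $m^{1/2}\lambda^{1/4}<h^2$. The bound follows in both cases.

*Repetitions.* By Lemma 3.12, a selected cut fails the test at line 6 with probability at most $2^{-J-1}$. There are fewer than $2^J$ selected cuts, so line 5 is executed at most twice in expectation.

*Time.* We give integer names to tuples of bounded length through a balanced search tree, at cost $O(\log n)$ per lookup. Suppose that the children of a node have names. Then all prefixes and suffixes of the list of children can be named with one lookup each.

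A subtree is determined by its root symbol and the name of this list. A context other than $\square$ is determined by the context at the parent of $\square$, a symbol, a prefix and a suffix. One bottom-up pass and one top-down pass thus name all subtrees and contexts in the sample in time $O(n\log n)$, regardless of ranks. This suffices for lines 1–4. Letters of the machines are named in the same way, from lists of fingerprints.

The machines are never written out. A coefficient $r_{\sigma,j}$ is drawn and stored when it is first needed. Permutations are treated likewise, by a Fisher–Yates shuffle whose modified entries are kept in a search tree. All primes involved are at most $n^{2/3+o(1)}$ and are listed once by a sieve.

For one pair $(G,H)$, we can therefore compute all signatures and test the selected cuts in time $O(n\log n)$. There are $O(J^3)$ pairs. Finally, the runs at line 7 are read off from the names and fingerprints, as in the proofs of Lemmas 3.6 and 3.7. □

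## 4 Lower bounds

The lower bounds already hold for strings. We identify a string $w$ with the monadic tree of size $|w|+1$ that spells $w$ upwards from a fixed leaf symbol. The first bound is a standard fooling-set argument (Birget 1992).

**Theorem 4.1** *There are samples of arbitrarily large size $n$ and height $O(\log n)$ for which every consistent FTA has $\Omega(\sqrt{n/\log n})$ states.*

*Proof.* For $u,v\in\{0,1\}^k$, let $uv$ be positive if $u=v$ and negative otherwise. Then $n=4^k(2k+1)$. Fix an accepting run on each $uu$. If the runs on $uu$ and $vv$ have the same state after $k$ letters, then $uv$ is accepted, so $u=v$. Hence there are at least $2^k$ states. □

A *quotient* of the prefix-tree acceptor is obtained by partitioning the subtrees of positive examples into blocks. Its rules are those of the acceptor with each subtree replaced by its block, and a block is final if it contains a positive example. Every automaton synthesised by Högberg (2011, Definition 3.1) has this form. The next sample, in which a suffix selects one position of the prefix, is similar in spirit to the DFA reduction of Chalermsook *et al.* (2014).

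**Theorem 4.2** *There are samples of arbitrarily large size $n$ and height $O(\log n)$ for which every consistent quotient of the prefix-tree acceptor, and every consistent bottom-up deterministic FTA, has $\Omega(n/\log^2n)$ states.*

*Proof.* For $u=u_1\cdots u_k\in\{0,1\}^k$ and $i\in[k]$, let $u\#^i$ be positive if $u_i=1$ and negative otherwise. Then $2^k\le n\le2^kk(2k+1)$.

In either kind of automaton, each $u\ne0^k$ reaches a state $q_u$ from which $\#^i$ leads to a final state for every $i$ with $u_i=1$. In a quotient, $q_u$ is the block of $u$. In a deterministic automaton, it is the unique state reached on $u$.

Suppose that $q_u=q_v$ with $u\ne v$. We may assume that $u_i=1$ and $v_i=0$ for some $i$. Then the negative example $v\#^i$ is accepted, a contradiction. So there are at least $2^k-1$ states. □

On these samples, Algorithm 1 uses $\tilde O(\sqrt n)$ states, nearly quadratically fewer than any execution of Högberg's algorithm.

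We end with the problem of minimising the number of states of an NFA consistent with binary strings of total length $n$. Chalermsook *et al.* (2014, Theorem 1.4) prove the following for every $\epsilon>0$ and for strings of length $O(\log n)$. It is NP-hard to distinguish samples that have a consistent acyclic DFA with $n^\epsilon$ states from samples for which every consistent NFA has at least $n^{1/2-\epsilon}$ states.

**Corollary 4.3** *The minimum consistent NFA can be approximated within $n^{2/3+o(1)}$ in expected polynomial time. On strings of length $O(\log n)$, the ratio is $\tilde O(\sqrt n)$. Unless $\mathrm{NP}=\mathrm{ZPP}$, no expected polynomial-time algorithm guarantees the ratio $n^{1/2-\epsilon}$ on such strings, for any $\epsilon>0$.*

*Proof.* The monadic trees have total size at most $2n+1$, and an FTA on them becomes an NFA after adding one initial state. Since the optimum is at least 1, Theorem 3.13 gives both ratios. A guaranteed ratio $n^{1/2-\epsilon}$ would decide the cited gap problem with parameter $\epsilon/3$. □

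## 5 Future work

The main open question is whether $n^{1/2+o(1)}$ states suffice for samples of every height. Our loss comes from the factor $a$ in Lemma 3.10. If Lemma 3.9 held for some family of machines without the condition $R\ge10h^2$, even with an extra factor $h^{o(1)}$, the argument for shallow samples would close the gap.

We have not tried to optimise the logarithmic factors, and they are too large for the guarantee to be informative on samples of moderate size. The sublinear bound also concerns states only, as the number of rules may remain linear in $n_{\mathscr P}$. It therefore implies neither accuracy on unseen trees nor identification in the limit. It would be interesting to know whether Algorithm 1 can be derandomised, or combined with partition refinement so as to exploit regularities in the data.

## References

Alon, N. 1986. Covering graphs by the minimum number of equivalence relations. *Combinatorica* **6**: 201–6.

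Bathie, G. 2026. Separating words with $O(n^{1/4+o(1)})$ states. arXiv:2612.13417.

Bellare, M., Pietrzak, K., and Rogaway, P. 2005. Improved security analyses for CBC MACs. In *Advances in Cryptology, CRYPTO 2005*, Volume 3621 of *LNCS*, pp. 527–45.

Birget, J.-C. 1992. Intersection and union of regular languages and state complexity. *Information Processing Letters* **43**: 185–90.

Bordais, B., and Neider, D. 2025. A framework for computing upper bounds in passive learning settings. arXiv:2504.03517.

Broder, A., and Shamir, E. 1987. On the second eigenvalue of random regular graphs. In *Proceedings of the 28th Symposium on Foundations of Computer Science*, pp. 286–94.

Chalermsook, P., Laekhanukit, B., and Nanongkai, D. 2014. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proceedings of the 55th Symposium on Foundations of Computer Science*. Theorem numbers refer to arXiv:1408.0828.

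Chase, Z. 2021. Separating words and trace reconstruction. In *Proceedings of the 53rd Symposium on Theory of Computing*, pp. 21–31.

Esparza, J., Luttenberger, M., and Schlund, M. 2014. A brief history of Strahler numbers. In *Language and Automata Theory and Applications*, Volume 8370 of *LNCS*, pp. 1–13.

Gold, E. M. 1978. Complexity of automaton identification from given data. *Information and Control* **37**: 302–20.

Gruber, H., and Holzer, M. 2007. On the average state and transition complexity of finite languages. *Theoretical Computer Science* **387**: 155–66.

Hardy, G. H., and Wright, E. M. 1979. *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press.

Högberg, J. 2011. A randomised inference algorithm for regular tree languages. *Natural Language Engineering* **17**(2): 203–19.

Karp, R. M., and Rabin, M. O. 1987. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development* **31**: 249–60.

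Nica, A. 1994. On the number of cycles of given length of a free word in several random permutations. *Random Structures & Algorithms* **5**: 703–30.

Oncina, J., and García, P. 1992. Inferring regular languages in polynomial update time. In *Pattern Recognition and Image Analysis*, pp. 49–61. World Scientific.

Pitt, L., and Warmuth, M. K. 1993. The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM* **40**: 95–142.

Robson, J. M. 1989. Separating strings with small automata. *Information Processing Letters* **30**: 209–14.
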